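# LEAST DUAL REPRESENTATIONS OF CONVEX FUNCTIONS AND HAAR NULL DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose (i) $X$ is a real Banach space and (ii) $C\subset X$ is nonempty, closed, and convex. A weak\*-closed set $\mathcal M\subset X^*$ represents $f:C\to\mathbb R$ if
$$f(x)=\sup_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]$$
for all $x\in C$. We show that every lower semi-continuous convex function on $C$ has a least representation if and only if $C$ is not Haar null. The same condition is necessary and sufficient for every function that has a representation with attained suprema to have a least such representation. When $X$ is separable and $C$ is not Haar null, the least representation is the set that Ergin and Sarver constructed for locally Lipschitz functions.

*2020 Mathematics Subject Classification.* Primary 46N10, 49N15; Secondary 28C20, 46G05, 52A41.

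*Key words and phrases.* Fenchel-Moreau duality, Haar null set, Mazur's theorem, singleton subdifferential.

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space, let $C\subset X$ be nonempty and convex, and let $f:C\to\mathbb R$. We write
$$f^*(x^*)=\sup_{x\in C}\big[\langle x,x^*\rangle-f(x)\big]$$
for the conjugate of $f$, and
$$\partial f(x)=\{x^*\in X^*:\langle y-x,x^*\rangle\le f(y)-f(x)\text{ for all }y\in C\}$$
for its subdifferential at $x\in C$. The Fenchel-Moreau theorem recovers a lower semi-continuous convex function from its conjugate. Usually only a part of $X^*$ is needed for this purpose.

**Definition 1.1.** A weak\*-closed set $\mathcal M\subset X^*$ is a *sup-representation* of $f$ if
$$f(x)=\sup_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]\quad\text{for all }x\in C.$$
It is a *max-representation* if, in addition, each of these suprema is attained. A representation of either kind is *least* if it is contained in every representation of that kind. It is *minimal* if it contains no other representation of that kind.

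Ergin and Sarver [8] introduced the sets
$$C_f=\{x\in C:\partial f(x)\text{ is a singleton}\},\qquad \mathcal N_f=\bigcup_{x\in C_f}\partial f(x),\qquad \mathcal M_f=\overline{\mathcal N_f}^{\,w^*}.$$
They proved that $\mathcal M_f$ is the least max-representation of $f$ when $X$ is separable, $C$ is a Baire space with dense affine hull, and $f$ is convex and locally Lipschitz. They also gave two counterexamples on a compact cube in $l_1$. On that cube, a continuous affine function can have $\mathcal M_f=\emptyset$, and the zero function has no least sup-representation.

We ask which domains allow such behavior. *On which closed convex sets does a least representation exist with no Lipschitz assumption?* For max-representations, the question concerns the functions that have one at all, that is, those that are subdifferentiable everywhere. The examples in [8] leave this version undecided even on the cube, since the first has no max-representation and the second is Lipschitz.

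The two versions turn out to have the same answer, and it is measure-theoretic. A Borel set $A\subset X$ is *Haar null* if there is a Borel probability measure $\gamma$, concentrated on a compact set, such that $\gamma(A-x)=0$ for all $x\in X$. This notion is due to Christensen [5]; we use the formulation in [10], which does not require separability. Our main result is the following.

**Theorem 1.2.** *Suppose (i) $X$ is a Banach space and (ii) $C\subset X$ is nonempty, closed, and convex. Then, the following are equivalent:*

1. *$C$ is not Haar null.*
2. *Every lower semi-continuous convex function $f:C\to\mathbb R$ has a least sup-representation.*
3. *Every function $f:C\to\mathbb R$ that has a max-representation has a least max-representation.*

*If these conditions hold and $X$ is separable, then the least representation in (2) and (3) is $\mathcal M_f$.*

The proof occupies Section 2. It shows that on a Haar null domain, (2) and (3) already fail for continuous functions. The function violating (3) can be chosen to be locally Lipschitz at all but at most one point and to have infinitely many minimal max-representations. Section 3 contains examples. The positive cone of $c_0$ satisfies (1)–(3) and the positive cone of $l_1$ does not, although both have empty interior and both span the whole space.

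Combined with a theorem of Matoušková [11], Theorem 1.2 also characterizes reflexivity:

**Corollary 1.3.** *A separable Banach space is reflexive if and only if each of its nonempty closed convex subsets that satisfies (2), or equivalently (3), in Theorem 1.2 has nonempty interior.*

In the decision-theoretic applications behind [8], a representation is a set of unobserved actions, and a least representation identifies the actions that matter. Theorem 1.2 shows how much of this identification rests on the Lipschitz assumption. A closed convex set with $\operatorname{aff}(C)\ne X$ is Haar null, as one sees from the uniform measure on a segment whose direction lies outside $\operatorname{span}(C-C)$. This includes every compact convex subset of an infinite-dimensional space. On all such domains, continuity and the existence of an optimal action at every point do not by themselves determine a unique minimal set of actions.

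## 2. Proof of Theorem 1.2

Let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. For $S,Z\subset X$, let $\sigma_S(x^*)=\sup_{s\in S}\langle s,x^*\rangle$, and let $Z^\perp\subset X^*$ be the annihilator of $Z$. We need three more definitions.

**Definition 2.1.** A function $f:C\to\mathbb R$ is *closed* if its extension by $+\infty$ outside $C$ is lower semi-continuous on $X$. In this case $C$ is an $F_\sigma$ set, though it need not be closed.

**Definition 2.2.** The *gap* of $f$ at $(x,x^*)\in C\times X^*$ is
$$\Delta(x,x^*)=f(x)+f^*(x^*)-\langle x,x^*\rangle.$$

The gap is nonnegative, is weak\* lower semi-continuous in $x^*$, and vanishes exactly when $x^*\in\partial f(x)$. Thus, a weak\*-closed set $\mathcal M$ is a sup-representation if and only if $\inf_{\mathcal M}\Delta(x,\cdot)=0$ for all $x\in C$. It is a max-representation if and only if it meets $\partial f(x)$ for all $x\in C$. Neither property is affected by translating the domain.

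**Definition 2.3.** A bounded convex set $S\subset X$ is *$r$-thick*, where $r>0$, if for every finite $Q\subset rB$ and every $\eta>0$ there exists $w\in X$ with $w+Q\subset S+\eta B$. It is *thick* if it is $r$-thick for some $r>0$.

Passing to finite nets shows that "finite" can be replaced by "compact" in this definition.

Theorem 1.2 will follow from two intermediate results. The first contains a version of Mazur's theorem for functions that need not be continuous.

**Theorem 2.4.** *Suppose $f:C\to\mathbb R$ is closed and convex and $C$ is not Haar null. Let $\mathcal L_f$ be the intersection of all sup-representations of $f$. Then:*

1. *$\mathcal L_f$ is a sup-representation of $f$, and it meets $\partial f(x)$ whenever $\partial f(x)\neq\emptyset$.*
2. *If $X$ is separable, then $C_f$ is dense in $C$, $\mathcal L_f=\mathcal M_f$, and*
$$f(x)=\sup_{x^*\in\mathcal N_f}\big[\langle x,x^*\rangle-f^*(x^*)\big]\quad\text{for all }x\in C.$$

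The second supplies counterexamples for every closed convex Haar null set.

**Theorem 2.5.** *Suppose $C\subset X$ is nonempty, closed, convex, and Haar null. Then, there exist:*

1. *a continuous convex function on $C$ with no least sup-representation;*
2. *a closed convex function, whose domain contains $C$, with a singleton subdifferential at no point;*
3. *a continuous convex function on $C$, locally Lipschitz at all but at most one point, with infinitely many minimal max-representations.*

Mazur's theorem [13] says that a continuous convex function on an open convex subset of a separable Banach space is generically Gâteaux differentiable. Its extensions to small sets, such as those in [3, 8, 16], use Baire category together with a Lipschitz condition or an assumed supply of subgradients. In Theorem 2.4, the points where $f$ has any subgradient can form a meager subset of $C$ (Example 3.1), and we use an averaging argument instead. Benoist and Daniilidis [2] and Dai [6] obtain related formulas that recover a convex function from strongly exposed points of an epigraph, under the Radon-Nikodým property and a nonempty interior condition.

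We first relate thickness to Haar null sets. Translation properties of this type go back to Matoušková and Stegall [12] and Matoušková [11]. Their equivalence with not being Haar null, for closed convex subsets of arbitrary separable spaces, is due to Ravasini [15], following work of Esterle, Matheron, and Moreau [9]. The next two lemmas are variants of those results. We include proofs because we need a dual formulation and do not assume separability.

**Lemma 2.6.** *Suppose $S$ is nonempty, bounded, convex, and not thick. Then, for every $\varepsilon>0$, there exist norm-one functionals $x_1^*,\dots,x_k^*$ and positive weights $\lambda_1,\dots,\lambda_k$ with sum one such that*
$$\sum_i\lambda_ix_i^*=0\quad\text{and}\quad\sum_i\lambda_i\sigma_S(x_i^*)\le\varepsilon.$$

*Proof.* Since $S$ is not $\varepsilon$-thick, there exist $q_1,\dots,q_k\in\varepsilon B$ and $\eta>0$ such that the affine subspace $\{(w+q_1,\dots,w+q_k):w\in X\}$ of $X^k$ is disjoint from $(S+\eta B)^k$. The latter set is convex and has nonempty interior. Hence, there exist $y_1^*,\dots,y_k^*$, not all zero, with
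$$\sum_i\sigma_S(y_i^*)\le\sum_i\langle w+q_i,y_i^*\rangle\quad\text{for all }w\in X.$$
This forces $\sum_iy_i^*=0$ and $\sum_i\sigma_S(y_i^*)\le\varepsilon\sum_i\|y_i^*\|$. Discard the zero terms, and let $x_i^*=y_i^*/\|y_i^*\|$ and $\lambda_i=\|y_i^*\|/\sum_j\|y_j^*\|$. $\square$

**Lemma 2.7.** *Suppose $S_1\subset S_2\subset\cdots$ are nonempty, bounded, closed, convex sets, none of which is thick. Then, $\bigcup_nS_n$ is Haar null.*

*Proof.* Fix $n$, and let $t_j=5^{-n-j}$ for $j=1,\dots,n$. Apply Lemma 2.6 to $S_n$ with $\varepsilon=t_n/(4n)$, and choose unit vectors $e_i$ with $\langle e_i,x_i^*\rangle\ge1/2$. Let $\mu_n$ be the probability measure that places mass $\lambda_i/n$ at $t_je_i$ for each pair $(i,j)$. We claim that $\mu_n(S_n-x)\le2/n$ for all $x\in X$.

Let $d=\operatorname{dist}(x,S_n)$, and let $m_j$ be the total weight of those $i$ for which $x+t_je_i\in S_n$. If $t_j<d$, then $m_j=0$. If $t_j>4d$, choose $s\in S_n$ with $\|x-s\|\le t_j/4$. The numbers $\sigma_{S_n}(x_i^*)-\langle s,x_i^*\rangle$ are nonnegative, and their weighted average is at most $\varepsilon$. They are at least $t_j/4$ whenever $x+t_je_i\in S_n$. Therefore, $m_j\le4\varepsilon/t_j\le1/n$. At most one $t_j$ lies in $[d,4d]$, so $\mu_n(S_n-x)=\frac1n\sum_jm_j\le2/n$.

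Let $\gamma$ be the distribution of $\sum_nY_n$, where the $Y_n$ are independent with distributions $\mu_n$. Each $Y_n$ takes finitely many values and $\|Y_n\|\le5^{-n}$, so $\gamma$ is concentrated on a compact set. Conditioning on all terms except $Y_n$ gives $\gamma(S_n-x)\le2/n$. Since the sets increase, $\gamma(\bigcup_nS_n-x)=0$. $\square$

The next lemma is the main step. The Brøndsted-Rockafellar theorem [4] finds one point of subdifferentiability near a point with a small gap. We find a set of such points that is not Haar null, with a common bound on the subgradients.

**Lemma 2.8.** *Suppose $f:C\to\mathbb R$ is closed, convex, and bounded above on a thick set $S\subset C$. Fix $x_0\in C$. Then, there exists $c>0$ with the following property. For every $x_0^*$ with $\Delta(x_0,x_0^*)<1$, there exists $R>0$ such that, whenever $\Delta(x_0,x_0^*)<\varepsilon\le1$, there is a closed set $G\subset C\cap(x_0+c\varepsilon B)$ that is not Haar null and satisfies*
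$$\partial f(u)\cap\mathcal K_\varepsilon\ne\emptyset\ \text{ for all }u\in G,\qquad\text{where }\ \mathcal K_\varepsilon=\{u^*\in RB^*:\Delta(x_0,u^*)\le c\varepsilon\}.$$

*Proof.* We may assume that $x_0=0$. Let $S$ be $r$-thick, choose $d>\max\{r,\sup_{s\in S}\|s\|\}$, and set
$$c=\max\{3d,\ 1+51d/r\}.$$
Given $x_0^*$, replace $f$ by $f-\langle\cdot,x_0^*\rangle+f^*(x_0^*)$. This shifts all dual variables by $x_0^*$ and preserves the corresponding gaps. Now $f\ge0$, and $f(0)$ is the original gap $\Delta(x_0,x_0^*)$. Choose $\lambda$ with $\lambda d>\max\{1,\sup_Sf\}$, and let $\rho=17\lambda d/r$. We will find subgradients of norm at most $\rho$, so that $R=\rho+\|x_0^*\|$ works for the original function.

Define
$$g(u)=\inf_{v\in C}\big[f(v)+2\rho\|u-v\|\big]\quad\text{for }u\in X.$$
Then, $g$ is nonnegative, convex, and $2\rho$-Lipschitz, and $g\le f$ on $C$. Applying thickness to $Q'\cup\{0\}$ with $\eta$ small shows that
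$$\text{for every compact }Q'\subset rB,\text{ there exists }w\in dB\text{ such that }g\le\lambda d\text{ on }w+Q'.\tag{2.1}$$
Fix $\varepsilon\in(f(0),1]$, and consider the closed sets
$$H=\{u\in X:g(v)\ge g(u)-\rho\|v-u\|\text{ for all }v\in X\},\qquad G=H\cap(3\varepsilon/\lambda)B.$$

We first show that the points of $G$ have the required subgradients. Let $u\in G$. For all $v\in C$,
$$f(v)+2\rho\|u-v\|\ge g(u)+\rho\|u-v\|.$$
Hence, any minimizing sequence in the definition of $g(u)$ converges to $u$. Since $f$ is closed, $u\in C$ and $f(u)=g(u)$. Moreover, $u$ minimizes $g+\rho\|\cdot-u\|$, so the sum rule [14, Theorem 3.16] gives $u^*\in\partial g(u)$ with $\|u^*\|\le\rho$. Since $g\le f$ with equality at $u$, we have $u^*\in\partial f(u)$. Finally, $\|u\|\le3\varepsilon/\lambda\le3d\varepsilon\le c\varepsilon$, and
$$\Delta(0,u^*)=f(0)-f(u)+\langle u,u^*\rangle\le\varepsilon+3\rho\varepsilon/\lambda\le c\varepsilon.$$

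It remains to show that $G$ is not Haar null. Suppose that it is, and let $\gamma$ be a measure as in the definition. Choose $\delta\in(0,1/2]$ with $f(0)+\delta\lambda d<\varepsilon$, and note that $\delta r\le\delta d\le\varepsilon/\lambda$. By restricting $\gamma$ to a small ball of positive measure, normalizing, and translating, we may assume that $\gamma$ is concentrated on a compact set $Q\subset\delta rB$. The function
$$F(x)=\int g(x+y)\,d\gamma(y)$$
is nonnegative, convex, and Lipschitz. Let $w$ be given by (2.1) for $Q'=Q/\delta$. For $y\in Q$,
$$g(\delta w+y)\le(1-\delta)g(0)+\delta g(w+y/\delta)\le f(0)+\delta\lambda d,$$
so $F(\delta w)<\varepsilon$. Ekeland's variational principle [7] now yields $x\in X$ such that $\|x-\delta w\|\le\varepsilon/\lambda$ and
$$F(x')\ge F(x)-\lambda\|x'-x\|\quad\text{for all }x'\in X.\tag{2.2}$$
In particular, $\|x\|\le2\varepsilon/\lambda\le2d$ and $x+Q\subset(3\varepsilon/\lambda)B$. Therefore, $\gamma(H-x)=\gamma(G-x)=0$, and there is a compact set $Q_0\subset Q\setminus(H-x)$ with $\gamma(Q_0)\ge1/2$.

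Write $g'(u;e)=\inf_{t>0}[g(u+te)-g(u)]/t$ for the directional derivative. It is sublinear in $e$ and upper semi-continuous in $u$. For each $y\in Q_0$, we have $x+y\notin H$, so $g'(x+y;e)<-\rho$ for some unit vector $e$. By the compactness of $Q_0$, these vectors can all be taken from a finite set $E$.

Let $w'$ be given by (2.1) for $Q'=Q\cup(Q-\frac r2E)$, and let $h=w'-x$. Then, $\|h\|\le3d$. For every $y\in Q$,
$$g'(x+y;h)\le g(w'+y)-g(x+y)\le\lambda d.$$
For $y\in Q_0$ and the corresponding $e\in E$, we have the stronger estimate
$$g'(x+y;h)\le g'\big(x+y;h-\tfrac r2e\big)+\tfrac r2\,g'(x+y;e)\le g\big(w'+y-\tfrac r2e\big)-\tfrac{r\rho}2\le\lambda d-\tfrac{r\rho}2.$$
By (2.2) and dominated convergence,
$$-3\lambda d\le F'(x;h)=\int g'(x+y;h)\,d\gamma(y)\le\lambda d-\frac{r\rho}4=-\frac{13}4\lambda d,$$
which is a contradiction. $\square$

Applying Lemma 2.8 to the zero function on $S$ shows, in particular, that a closed thick set is not Haar null.

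Next, let $f:C\to\mathbb R$ be closed and convex, and extend it by $+\infty$. For $z\in X$, let $D_z$ be the set of $u\in C$ such that $t\mapsto f(u+tz)$ is finite near $0$ and differentiable at $0$. The first part of the following lemma is the familiar Fubini argument associated with Aronszajn null sets [1].

**Lemma 2.9.** *Suppose $f:C\to\mathbb R$ is closed and convex. Then:*

1. *For every countable $Z\subset X$, the set $\bigcup_{z\in Z}(C\setminus D_z)$ is Haar null.*
2. *If $u\in D_z$, $u^*\in\partial f(u)$, and $\Delta(u,y_k^*)\to0$, then $\langle z,y_k^*\rangle\to\langle z,u^*\rangle$.*

*Proof.* (1): The set $D_z$ is Borel, since it consists of those $u\in C$ for which
$$\inf_{k\in\mathbb N}k\big[f(u+z/k)+f(u-z/k)-2f(u)\big]=0.$$
We have $D_0=C$. For $z\ne0$, the set $C\setminus D_z$ meets each line parallel to $z$ in a countable set, because a convex function on an interval is differentiable at all but countably many points. Enumerate the nonzero elements of $Z$ as $z_n$. Let $\gamma$ be the distribution of $\sum_n2^{-n}\tau_nz_n/\|z_n\|$, where the $\tau_n$ are independent and uniform on $[0,1]$. This measure is concentrated on a compact set. Integrating first over $\tau_n$ shows that it vanishes on every translate of $C\setminus D_{z_n}$.

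(2): For all $t\in\mathbb R$,
$$t\langle z,y_k^*\rangle\le f(u+tz)-f(u)+\Delta(u,y_k^*).$$
Let $k\to\infty$, divide by $t$, and let $t\to0$ from each side. It follows that $\langle z,y_k^*\rangle$ converges to the derivative of $t\mapsto f(u+tz)$ at $0$. The same argument applies to the constant sequence $u^*$. $\square$

*Proof of Theorem 2.4.* The set $C$ is the increasing union of the bounded closed convex sets $\{x\in C:\|x\|\le n,\ f(x)\le n\}$. By Lemma 2.7, one of them is thick, so Lemma 2.8 applies. Fix $x_0\in C$, and let $c$, $x_0^*$, $R$, $\varepsilon$, $G$, and $\mathcal K_\varepsilon$ be as in that lemma. The set $\mathcal K_\varepsilon$ is weak\* compact. By the Fenchel-Moreau theorem, $\inf_{X^*}\Delta(x_0,\cdot)=0$. Thus, $\varepsilon$ can be made arbitrarily small by a suitable choice of $x_0^*$, without changing $c$.

(1): We claim that
$$\mathcal L_f\cap\mathcal K_\varepsilon\neq\emptyset.\tag{2.3}$$
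Since $G$ is not Haar null, Lemma 2.9 gives, for each finite $Z\subset X$, a point $u_Z\in G$ that belongs to $D_z$ for all $z\in Z$. Choose $u_Z^*\in\partial f(u_Z)\cap\mathcal K_\varepsilon$. Direct the finite sets by inclusion, and let $u^*\in\mathcal K_\varepsilon$ be a weak\* cluster point of the net $(u_Z^*)$.

Let $\mathcal M$ be any sup-representation, and consider a basic neighborhood
$$V=\{y^*\in X^*:|\langle z,y^*-u^*\rangle|<\eta\text{ for all }z\in Z_0\},$$
where $Z_0$ is finite. Choose a finite $Z\supset Z_0$ with $u_Z^*\in V$. There exist $y_k^*\in\mathcal M$ with $\Delta(u_Z,y_k^*)\to0$. By Lemma 2.9, $y_k^*\in V$ for large $k$. Since $\mathcal M$ is weak\* closed, $u^*\in\mathcal M$. This proves (2.3).

It follows that $\inf_{\mathcal L_f}\Delta(x_0,\cdot)=0$ for every $x_0\in C$, so $\mathcal L_f$ is a sup-representation. If $\partial f(x_0)\neq\emptyset$, take $x_0^*\in\partial f(x_0)$. Then, the same $R$ works for all $\varepsilon\in(0,1]$, so the nonempty compact sets in (2.3) are nested. Any point of their intersection belongs to $\mathcal L_f\cap\partial f(x_0)$.

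(2): Let $Z$ be a countable dense subset of $X$. By Lemma 2.9, some $u\in G$ belongs to $D_z$ for all $z\in Z$, and any two elements of $\partial f(u)$ then agree on $Z$. Since $\partial f(u)$ meets $\mathcal K_\varepsilon$, we obtain
$$u\in C_f,\qquad\|u-x_0\|\le c\varepsilon,\qquad\mathcal N_f\cap\mathcal K_\varepsilon\ne\emptyset.$$
Letting $\varepsilon\to0$ proves the density of $C_f$ and the formula for $f$. In particular, $\mathcal M_f$ is a sup-representation, so $\mathcal L_f\subset\mathcal M_f$. By part (1), $\mathcal L_f$ meets every singleton subdifferential. Hence, $\mathcal N_f\subset\mathcal L_f$, and taking closures gives $\mathcal M_f\subset\mathcal L_f$. $\square$

We turn to the counterexamples. They are built from finite families of functionals that have large norms, average to zero, and take only small positive values on $C\cap B$.

**Lemma 2.10.** *Suppose $C$ is closed, convex, and Haar null, $0\in C$, and $\operatorname{span}(C)$ is dense in $X$. Let $Z\subset X$ be finite, and let $\varepsilon,R>0$. Then, there exists a finite set $A\subset Z^\perp$ such that $0\in\operatorname{conv}(A)$ and, for all $y^*\in A$,*
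$$\|y^*\|\ge R\qquad\text{and}\qquad\langle x,y^*\rangle\le\varepsilon\max\{1,\|x\|\}\ \text{ for all }x\in C.$$

*Proof.* The closed set $S=C\cap B$ is Haar null, so it is not thick. By Lemma 2.6, for each $k$ there is a random norm-one functional $\xi_k$, taking finitely many values, with $\mathbb E\xi_k=0$ and $\mathbb E\sigma_S(\xi_k)\le1/k$. Since $\sigma_S\ge0$, for $s\in S$ we have
$$\mathbb E|\langle s,\xi_k\rangle|=2\,\mathbb E\max\{\langle s,\xi_k\rangle,0\}\le2/k.$$
The span of $S$ is dense and $\|\xi_k\|=1$, so $\mathbb E|\langle z,\xi_k\rangle|\to0$ for every $z\in X$.

Choose a basis $z_1,\dots,z_m$ of $\operatorname{span}(Z)$ with biorthogonal functionals $z_j^*\in X^*$, and define $Tx^*=\sum_j\langle z_j,x^*\rangle z_j^*$. Then, $x^*-Tx^*\in Z^\perp$ for all $x^*$, and $\mathbb E\|T\xi_k\|\to0$. Fix $\theta\in(0,1/8]$ with $10R\theta\le\varepsilon$, and choose $\xi=\xi_k$ with $\mathbb E[\sigma_S(\xi)+\|T\xi\|]\le\theta^2$. By Markov's inequality, the event
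$$\Omega=\{\sigma_S(\xi)+\|T\xi\|\le\theta\}$$
has probability at least $1-\theta$. Since $\mathbb E\xi=0$, we have $\|\mathbb E[\xi\mid\Omega]\|\le\theta/(1-\theta)\le2\theta$. Therefore, $b^*=\mathbb E[\xi-T\xi\mid\Omega]$ belongs to $Z^\perp$ and has norm at most $3\theta$.

Let $A$ be the set of values taken by $2R(\xi-T\xi-b^*)$ on $\Omega$. Then, $A\subset Z^\perp$ and $0\in\operatorname{conv}(A)$. On $\Omega$ we have $\|T\xi+b^*\|\le4\theta$. Hence, each $y^*\in A$ satisfies $\|y^*\|\ge2R(1-4\theta)\ge R$ and $\sigma_S(y^*)\le10R\theta\le\varepsilon$. To finish, note that $x/\max\{1,\|x\|\}\in S$ for all $x\in C$. $\square$

*Proof of Theorem 2.5.* If $\operatorname{aff}(C)$ is not dense, then some $w^*\neq0$ is constant on $C$. Each singleton $\{tw^*\}$, $t\in\mathbb R$, is then a max-representation of the zero function on $C$, and this function has all three properties.

Suppose now that $\operatorname{aff}(C)$ is dense. Then, $C$ contains a segment, so after a translation we may assume that $\pm v\in C$ for some $v$ with $0<\|v\|\le1$.

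We construct finite sets $A_n,P_n\subset X^*$ and $Z_n\subset B$ inductively, starting from $P_0=\{0\}$ and $Z_0=\{v\}$. Let $A_n$ be given by Lemma 2.10 with
$$Z=Z_{n-1},\qquad\varepsilon=4^{-n},\qquad R=n+1+\max_{y^*\in P_{n-1}}\|y^*\|,$$
and let $P_n=P_{n-1}+A_n$. Every element of $P_n$ has norm at least $n+1$. We can therefore choose a finite set $Z_n$ with $Z_{n-1}\subset Z_n\subset B$ such that $\max_{z\in Z_n}\langle z,y^*\rangle\ge n$ for all $y^*\in P_n$.

Every element of every $P_n$ vanishes at $v$. The sets $\mathcal W_k=P_k+Z_k^\perp$ are weak\* closed, and
$$P_n\subset\mathcal W_k\ \text{ for }n\ge k,\qquad\|y^*\|\ge k\ \text{ for }y^*\in\mathcal W_k.\tag{2.4}$$
In particular, $\bigcap_k\mathcal W_k=\emptyset$. For $x\in X$, define
$$g_n(x)=\max_{y^*\in A_n}\langle x,y^*\rangle,\qquad p_n(x)=\sum_{j=1}^ng_j(x)=\max_{y^*\in P_n}\langle x,y^*\rangle,\qquad p(x)=\sum_{j=1}^\infty g_j(x).$$
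Since $0\in\operatorname{conv}(A_n)$, we have $g_n\ge0$. Thus, $p:X\to[0,+\infty]$ is lower semi-continuous and convex. Moreover,
$$0\le p(x)-p_n(x)\le4^{-n}\max\{1,\|x\|\}\quad\text{for all }x\in C,\tag{2.5}$$
so $p|_C$ is finite and continuous.

(1): Let $f=p|_C$. Each $y^*\in P_n$ is dominated by $p$, so $f^*(y^*)\le0$. By (2.4) and (2.5), every $\mathcal W_k$ is a sup-representation of $f$. These sets have empty intersection, so there is no least sup-representation.

(2): Consider $p$ on the set where it is finite, and suppose $\partial p(x)=\{x^*\}$. Fix $k$, and let $s_k=\sum_{j>k}g_j$. Since $p_k$ is continuous on $X$, the sum rule gives $\partial p(x)=\partial p_k(x)+\partial s_k(x)$. In particular, $\partial s_k(x)\ne\emptyset$. The function $s_k$ is invariant under translations by $\operatorname{span}(Z_k)$, so $\partial s_k(x)\subset Z_k^\perp$. Also, $\partial p_k(x)$ contains an element of $P_k$. Therefore, $x^*\in\mathcal W_k$ for every $k$, which is impossible.

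(3): Choose $v^*\in X^*$ with $\langle v,v^*\rangle=2$. Choose also $w^*\ne0$ with $\langle v,w^*\rangle=0$; any element of $A_1$ will do. For $x\in C$ and $n\ge1$, define
$$q(x)=\|x\|+|\langle x,v^*\rangle|,\qquad h_n(x)=p_n(x)+2^{-n}q(x)-4^{-n},$$
and let
$$f(x)=|\langle x,w^*\rangle|+\sup_{n\ge1}h_n(x).$$
By (2.5), $h_n\to p$ uniformly on bounded subsets of $C$. Consequently, $\max_{n\le N}h_n$ converges to $\sup_nh_n$ uniformly on those sets, and $f$ is finite, continuous, and convex. Also, $f(0)=0$. If $x\in C\setminus\{0\}$, then for some large $m$,
$$h_m(x)-p(x)\ge2^{-m}\|x\|-4^{-m}\big(1+\max\{1,\|x\|\}\big)>0.$$
It follows that
$$f(x)>|\langle x,w^*\rangle|+p(x)\ge|\langle x,w^*\rangle|\quad\text{for all }x\in C\setminus\{0\}.\tag{2.6}$$
By continuity and uniform convergence, there is also a relative neighborhood of $x$ on which $h_n<h_m$ for all sufficiently large $n$. On that neighborhood, the supremum defining $f$ is a maximum of finitely many Lipschitz functions. Thus, $f$ is locally Lipschitz at every $x\neq0$.

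Consider the weak\*-compact sets
$$\mathcal H_n=P_n+\{\pm w^*\}+2^{-n}\big(B^*+\{\pm v^*\}\big)$$
and their union $\mathcal H$. Let $\beta=\|w^*\|+1+\|v^*\|$. By (2.4), $\bigcup_{n\ge k}\mathcal H_n$ lies in the weak\*-closed set $\mathcal W_k+\beta B^*$, whose elements have norm at least $k-\beta$. A point $y^*$ in the weak\* closure of $\mathcal H$ therefore lies in $\bigcup_{n<k}\mathcal H_n$ as soon as $k>\|y^*\|+\beta$. Hence, $\mathcal H$ is weak\* closed.

We claim that $\mathcal H\cap\partial f(x)$ is nonempty and weak\* compact for every $x\in C\setminus\{0\}$. Note that
$$\max_{y^*\in\mathcal H_n}\langle y,y^*\rangle-4^{-n}=|\langle y,w^*\rangle|+h_n(y)\le f(y)\quad\text{for all }y\in C.$$
At $y=x$, equality holds for some $n$, and a maximizing $y^*$ then belongs to $\partial f(x)$. Conversely, if $y^*\in\mathcal H_n\cap\partial f(x)$, then $f(0)=0$ gives
$$f(x)\le\langle x,y^*\rangle\le|\langle x,w^*\rangle|+h_n(x)+4^{-n}.$$
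The right side converges to $|\langle x,w^*\rangle|+p(x)$. By (2.6), only finitely many $n$ can occur, which proves the claim.

By the claim and Zorn's lemma, there is a set $\mathcal H'$ that is minimal among the weak\*-closed subsets of $\mathcal H$ meeting $\partial f(x)$ for all $x\in C\setminus\{0\}$.

Finally, consider the origin. For $|t|\le1$,
$$f(tv)=\sup_n\big[2^{-n}|t|q(v)-4^{-n}\big]\le t^2q(v)^2/4,$$
so every element of $\partial f(0)$ vanishes at $v$. On the other hand, $|\langle v,y^*\rangle|\ge2^{-n}$ for $y^*\in\mathcal H_n$. Therefore, $\mathcal H'\cap\partial f(0)=\emptyset$. By (2.6), each $tw^*$ with $|t|\le1$ belongs to $\partial f(0)$ and to no $\partial f(x)$ with $x\neq0$.

The sets $\mathcal H'\cup\{tw^*\}$, $|t|\le1$, are thus distinct max-representations of $f$. Any max-representation contained in one of them must contain $tw^*$. Its intersection with $\mathcal H'$ must meet $\partial f(x)$ for all $x\neq0$, and hence must equal $\mathcal H'$. Each of these max-representations is therefore minimal. $\square$

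The results in the Introduction now follow quickly.

*Proof of Theorem 1.2.* ($1\Rightarrow2$): A lower semi-continuous function on a closed set is closed. By Theorem 2.4, $\mathcal L_f$ is its least sup-representation.

($1\Rightarrow3$): A function with a max-representation is lower semi-continuous, convex, and subdifferentiable everywhere. By Theorem 2.4, $\mathcal L_f$ meets every $\partial f(x)$, so it is a max-representation. It is the least one, because every max-representation is a sup-representation.

($2\Rightarrow1$ and $3\Rightarrow1$): Apply parts (1) and (3) of Theorem 2.5, respectively. A function with two distinct minimal max-representations has no least one.

The last assertion of the theorem follows from part (2) of Theorem 2.4. $\square$

*Proof of Corollary 1.3.* Matoušková [11], building on [12], proved that a separable Banach space is reflexive if and only if all of its closed convex subsets with empty interior are Haar null. Now apply Theorem 1.2. $\square$

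## 3. Examples

In the first two examples, $X=c_0$, $X^*=l_1$, and $C=\{x\in c_0:x_n\ge0\text{ for all }n\}$. This cone has empty interior. For a nonempty finite set $Q\subset B$, the vector $w$ defined by $w_n=\max_{q\in Q}|q_n|$ satisfies $w+Q\subset C\cap2B$. Thus, $C\cap2B$ is thick, which recovers the known fact that $C$ is not Haar null. We write $e^n$ for the $n$th unit vector.

Our first example shows that the dense set $C_f$ in Theorem 2.4 can be meager, in contrast to the locally Lipschitz case [8, Theorem 2.4].

**Example 3.1.** Let $\varphi_n(t)=\max\{2^{-n}-t,0\}$ for $t\ge0$, and let $f(x)=\sum_n\varphi_n(x_n)$. The series converges uniformly on $C$, so $f$ is continuous and convex. A functional $x^*\in l_1$ belongs to $\partial f(x)$ if and only if $x_n^*\in\partial\varphi_n(x_n)$ for all $n$. If $x_n<2^{-n}$, this forces $x_n^*\le-1$. Hence, $f$ is subdifferentiable exactly on
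$$\bigcup_N\{x\in C:x_n\ge2^{-n}\text{ for all }n\ge N\}.$$
Each set in this union is closed and contains no finitely supported sequence, so the union is meager in $C$. A convex function that is Lipschitz near a point is subdifferentiable near that point [8, Lemmas 2.5 and 2.6]. Therefore, $f$ is nowhere locally Lipschitz.

A point of subdifferentiability belongs to $C_f$ if and only if $x_n\notin\{0,2^{-n}\}$ for all $n$. It follows that
$$\mathcal N_f=\Big\{-\sum_{n\in I}e^n:I\subset\mathbb N\text{ is finite}\Big\}.$$
This is the set of all elements of $l_1$ with coordinates in $\{-1,0\}$, so it is weak\* closed. By Theorem 1.2, it is the least sup-representation of $f$.

The next example shows that part (3) of Theorem 1.2 applies to functions that are not locally Lipschitz.

**Example 3.2.** Let $f(x)=\sup_n\max\{2^{-n}-nx_n,0\}$, and let $a_n=2^{-n}/n$. Then, $f(a)=0$ and $f(a-a_ne^n)=na_n$, so $f$ is not Lipschitz near $a$. The supremum defining $f$ is always attained, because its $n$th term lies in $[0,2^{-n}]$. Thus,
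$$\mathcal M=\{0\}\cup\{-ne^n:n\in\mathbb N\}$$
meets every $\partial f(x)$. This set is weak\* closed, since $\langle z,-ne^n\rangle\to-\infty$ for $z=(n^{-1/2})\in c_0$. Hence, it is a max-representation.

If $x_j>a_j$ for all $j$, then $\partial f(x)=\{0\}$. If $0<x_n<a_n$ and $x_j>a_j$ for all $j\ne n$, then $\partial f(x)=\{-ne^n\}$. Therefore, $\mathcal M=\mathcal M_f$ is the least max-representation.

The cube used for the counterexamples in [8] spans a proper subspace of $l_1$. We next give an explicit counterexample on a domain with $\operatorname{aff}(C)=X$.

**Example 3.3.** Let $C$ be the positive cone of $X=l_1$. Partition $\mathbb N$ into sets $I_1,I_2,\dots$ with $|I_k|=k$, and define
$$f(x)=-\sum_kk\min_{i\in I_k}x_i.$$
The sum of the terms with $k>n$ is bounded in absolute value by $\sum_{k>n}\sum_{i\in I_k}x_i$. This bound is $1$-Lipschitz in $x$ and tends to zero pointwise, so $f$ is a continuous convex function on $C$.

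Fix $x\in C$ and $n\in\mathbb N$, and define $x^{*n}\in l_\infty$ as follows. On $I_k$ with $k\le n$, it equals $-k$ at one coordinate where $x$ is smallest and equals $0$ elsewhere. On $I_k$ with $k>n$, it equals $-1$. Then, $\langle\cdot,x^{*n}\rangle\le f$ on $C$, and $\langle x,x^{*n}\rangle\to f(x)$. Consequently, for each $k$, the weak\*-closed set
$$\{x^*\in l_\infty:x_i^*=-k\text{ for some }i\in I_k\}$$
is a sup-representation of $f$. No bounded sequence belongs to all of these sets, so $f$ has no least sup-representation.

Finally, separability cannot be omitted from the last sentence of Theorem 1.2.

**Example 3.4.** Let $C=X=l_1(\Gamma)$, where $\Gamma$ is uncountable, and let $f(x)=\|x\|$. Theorem 1.2 provides a least representation of each kind. However, every $x$ has a zero coordinate, and at that coordinate a subgradient can take any value in $[-1,1]$. Hence, $\mathcal M_f=\emptyset$.
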